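# A smoothing neural network for $l_1$-$l_p$ sparse signal reconstruction in Gaussian scale mixture noise, and the role of $p=1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of a $k$-sparse signal in $\mathbb R^n$ from $m$ Gaussian measurements, using an $l_1$ objective and an $l_p$ residual with $0\le p\le1$. The noise entries are i.i.d., are independent of the sensing matrix, and follow an arbitrary unknown Gaussian scale mixture. We construct a smoothing neural network (SNN) that needs only $k$ and a bound on the signal norm. Its error decays at a dimension-free exponential rate down to a level determined by the noise law. For $p=1/2$ and $k\le n^{1/3}$, and for each such law separately, the number of measurements it needs is within logarithmic factors of lower bounds for low-degree detection and, given a noise floor, for statistical query reconstruction. The exponent $1/2$ is special. When a fraction $\alpha$ of the measurements is clean and the rest carry standard Gaussian noise, the network reconstructs exactly from about $k\alpha^{-4/3}$ measurements, up to logarithms. For every other fixed $p\in(0,2]$ and large $k$, even global $l_1$-$l_p$ minimization can fail with a larger power of $1/\alpha$.

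**Keywords:** Neural network; $l_1$-norm minimization; $l_p$ residual ($0\le p\le1$); Smoothing approximation; Impulsive noise

## 1. Introduction

In compressed sensing, a $k$-sparse signal $x^0\in\mathbb R^n$ is observed through $b=Ax^0+e\in\mathbb R^m$. For impulsive noise $e$, Wen et al. (2017) proposed the model

$$\min\|x\|_1\quad s.t.\quad\|Ax-b\|_p^p\le\epsilon. \tag{1}$$

Zhao et al. (2020) designed an SNN for (1) in the convex range $1\le p\le2$. They left open the design of a network for $0\le p<1$, together with its rate of convergence. Two more basic questions lie behind this one. Does a nonconvex residual give a gain that a network can actually reach? If so, which $p$ should be used when the noise law is unknown?

Several lines of work bear on these questions. Bian and Chen (2012) handled non-Lipschitz problems by an SNN whose accumulation points are stationary, which does not locate the true signal. Loh (2017) and Peng, Kümmerle, and Vidal (2022) analyzed nonconvex losses near the true signal. Xu et al. (2012) advocated the exponent $1/2$ for the sparsity penalty, which is a different question from the choice of residual.

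When a fraction $\alpha$ of the measurements is reliable, d'Orsi et al. (2021) showed that a convex loss works with about $k\alpha^{-2}\log n$ measurements. For general oblivious noise, Diakonikolas et al. (2025) gave evidence that efficient methods need this quadratic dependence on $1/\alpha$. Celentano, Montanari, and Wu (2020) characterized the best first-order methods in a proportional limit, but the optimal method depends on the noise law.

For Gaussian noise with unequal variances, the exponent $4/3$ replaces $2$ in scalar mean estimation (Compton & Valiant, 2024; Liang & Yuan, 2020). The closest work known to us is Compton and Schramm (2026). As we understand it, they obtain this exponent for dense regression, with a polynomial-time algorithm and a statistical query lower bound. We claim no novelty for the exponent itself. What is new, to our knowledge, is that one fixed loss nearly meets the lower bounds for every scale mixture separately, that a network attains this for sparse signals, and that the other exponents in (1) fail.

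The main contributions are as follows. All of them assume a Gaussian sensing matrix.

(1) We construct an SNN for $0\le p\le1$ whose smoothing parameter $\mu(t)$ tunes itself. For any noise independent of $A$, with high probability $\|x(t)-x^0\|\le3\mu(t)$ at all times (Theorem 1).

(2) For scale mixture noise we introduce an explicit function $q$ of the noise law. With $p=1/2$, the error falls exponentially to $3\sigma$ if $mq(s)\gtrsim k\log(mn)\log(3+m/k)$ at all scales $s$ between $\sigma$ and the initial bound (Theorem 2).

(3) For $k\le n^{1/3}$, the same function gives lower bounds. If $mq(\sigma)\lesssim k\log n$, low-degree polynomials cannot detect signals of norm $\sigma$. Related bounds hold for statistical query reconstruction with a noise floor, and for arbitrary estimators (Theorem 3).

(4) For Bernoulli–Gaussian noise and $0<p\le1$, we find the power of $1/\alpha$ that suffices for the network and is needed by (1). It is $\max\{2,3-2p\}/(2-p)$, which is smallest exactly at $p=1/2$ (Theorem 4).

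The network is proved to reconstruct the signal. It is not claimed to minimize (1) globally.

Section 2 introduces the smoothing functions and Section 3 the function $q$. Section 4 presents and analyzes the network. Section 5 proves the lower bounds, Section 6 gives examples and an implementation, and Section 7 concludes.

**Notations.** $A_j$ is the $j$th row of $A$, and $\|\cdot\|$ is the Euclidean norm. $\|y\|_{(k)}$ is the Euclidean norm of the $k$ largest entries of $y$ in absolute value. The symbol $g$ denotes a standard normal variable with density $\varphi$, and $h_\ell$ are the orthonormal Hermite polynomials. Constants $c,C$ are positive and absolute, and $c_p,C_p$ depend only on $p$. We assume $m,n\ge2$ and put
$$K=k\log(mn),\qquad L=\log(3+m/K).$$

## 2. Smoothing approximation

We approximate $|s|^p$ by $\hat\theta(s,\mu)=(s^2+\mu^2)^{p/2}$. Then $\partial_s\hat\theta=p\mu^{p-1}\psi(s/\mu)$, where

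$$\psi(s)=s(1+s^2)^{p/2-1},\qquad\omega(s)=(1+s^2)^{(p-1)/2}. \tag{2}$$

The function $\omega$ is an envelope for $\psi$. For $p=0$, $\psi$ is the derivative of $\frac12\log(1+s^2)$.

**Lemma 1.** *Let $0\le p\le1$, $\tau\ge0$, $V=(1+\tau^2)^{-1/2}$ and $\beta_p=\min\{1,2-2p\}$.*

*(1) $|\psi|\le\omega\le1$, $|\psi'|\le\omega$, and $|\psi''(s)|\le6(1+s^2)^{(p-3)/2}$.*

*(2) For $\beta\ge0$, $(1+(s+z)^2)^{-\beta}\le2^\beta(1+z^2)^\beta(1+s^2)^{-\beta}$. In particular, $\omega(s+z)^2\le2(1+z^2)\omega(s)^2$.*

*(3) $E\psi'(\tau g)\ge cV^{2-p}$ and $E\omega(\tau g)^2\ge\frac12V^{2-p}$.*

*(4) $E\omega(\tau g)^2\le C_pV^{\beta_p}$ if $p\ne1/2$, and $E\omega(\tau g)^2\le CV\log(3/V)$ if $p=1/2$.*

**Proof.** Part (1) follows from $\psi'(s)=(1+s^2)^{p/2-2}(1-(1-p)s^2)$ and one more differentiation. Part (2) follows from $1+s^2\le2(1+(s+z)^2)(1+z^2)$.

For (3), Gaussian integration by parts gives $E\psi'(\tau g)=E[g^2(1+\tau^2g^2)^{p/2-1}]$. Now restrict both expectations to $|g|\le1$.

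Part (4) is trivial for $\tau\le1$, so let $\tau>1$. If $p>1/2$, use $\omega(\tau g)^2\le|\tau g|^{2p-2}$, which is integrable. If $p<1/2$, the expectation is at most $\tau^{-1}\int_{\mathbb R}\omega^2$. If $p=1/2$, it is at most $\tau^{-1}\int_{-\tau}^{\tau}\omega^2+\tau^{-1}$. □

We use the following two assumptions.

**Assumption 1.** The entries of $A$ are i.i.d. standard normal, and $e$ is independent of $A$.

**Assumption 2.** The entries of $e$ are i.i.d. copies of $Sg$, where $S\ge0$ is independent of $g$ and has an arbitrary law.

Assumption 2 covers symmetric stable, Student, Laplace and Bernoulli–Gaussian noise, and all mixtures of centered Gaussians (Andrews & Mallows, 1974). No moment condition is imposed.

## 3. The $l_1$-$l_p$ problem under scale mixture noise

For $\mu>0$, define

$$V_\mu=\frac{\mu}{\sqrt{S^2+\mu^2}},\qquad q(\mu)=\frac{\big(EV_\mu^{3/2}\big)^2}{EV_\mu}, \tag{3}$$

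$$B_p(\mu)=E\,\omega(e_1/\mu)^2,\qquad Q_p(\mu)=\frac{\big(EV_\mu^{2-p}\big)^2}{B_p(\mu)}. \tag{4}$$

The quantity $Q_p(\mu)$ is the signal-to-noise ratio that the smoothed $l_p$ loss extracts from one measurement when the current error is of size $\mu$. The next two lemmas show that $p=1/2$ extracts nearly all that is available.

**Lemma 2.** *Under Assumption 2, $Q_{1/2}(\mu)\ge c\,q(\mu)/\log(3/q(\mu))$.*

**Proof.** Lemma 1(4) and the concavity of $y\log(3/y)$ give $B_{1/2}\le C\,EV_\mu\log(3/EV_\mu)$. Since $V_\mu\le1$, we have $q\le EV_\mu$, and the claim follows. □

Fix $\sigma>0$. Let $z$ be standard normal and independent of $e_1$, and put $y=\sigma z+e_1$. Define
$$\zeta_\ell(y)=E[h_\ell(z)\mid y],\qquad\lambda_\ell^2=E\zeta_\ell(y)^2,\qquad\kappa_\sigma(\rho)=\sum_{\ell\ge1}\lambda_\ell^2\rho^\ell.$$

**Lemma 3.** *Under Assumption 2, for all $\ell\ge1$ and $0\le\rho\le1/2$,*
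$$\lambda_\ell^2\le8\sqrt{2\ell+1}\;q(\sigma),\qquad\kappa_\sigma(\rho)\le80\,q(\sigma)\rho. \tag{5}$$

**Proof.** Write $V=V_\sigma$ and $q=q(\sigma)$. Given $S$, the variable $Vy/\sigma$ is standard normal and has correlation $V$ with $z$. Hence $E[h_\ell(z)\mid y,S]=V^\ell h_\ell(Vy/\sigma)$. It follows that $\lambda_\ell^2=\int f_\ell^2/f$, where
$$f(s)=E[V\varphi(Vs)],\qquad f_\ell(s)=E[V^{\ell+1}h_\ell(Vs)\varphi(Vs)].$$
Since $\int h_\ell^2\varphi^2\le\varphi(0)$, Minkowski's inequality gives
$$\|f_\ell\|_{L^2}\le\sqrt{\varphi(0)}\,EV^{\ell+1/2}\le\sqrt{\varphi(0)}\,EV^{3/2}.$$

The density $f$ is even, decreases to zero on $[0,\infty)$, and has $f(0)=\varphi(0)EV$. Choose $s_0>0$ with $f(s_0)=f(0)/2$. Then
$$\int_{|s|\le s_0}f_\ell^2/f\le2q.$$

We have $f'=-f_1$, and $f_1$ is odd. Thus
$$\tfrac12\varphi(0)EV=\int_0^{s_0}f_1\le\sqrt{s_0\varphi(0)/2}\;EV^{3/2},$$
which gives $EV/s_0\le2q/\varphi(0)\le6q$.

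By Cauchy–Schwarz, $f_\ell(s)^2/f(s)\le E[V^{2\ell+1}h_\ell(Vs)^2\varphi(Vs)]$. Therefore, with $g$ independent of $V$,
$$\int_{|s|>s_0}\frac{f_\ell^2}{f}\le E\big[V^{2\ell}h_\ell(g)^2\mathbf 1_{\{|g|>Vs_0\}}\big]\le\frac{EV}{s_0}E\big[|g|h_\ell(g)^2\big]\le6q\sqrt{2\ell+1}.$$
The last step uses $E[g^2h_\ell(g)^2]=2\ell+1$. Adding the two integrals proves the first bound. The second follows from $\sum_{\ell\ge1}(2\ell+1)2^{1-\ell}=10$. □

**Remark 1.** The number $\lambda_1^2=\int f'^2/f$ is $\sigma^2$ times the Fisher information of the noise convolved with $N(0,\sigma^2)$. The optimal score function depends on the noise law. Lemmas 2 and 3 say that the fixed score $\psi$ with $p=1/2$ loses at most a logarithm against it.

## 4. Smoothing neural network

The state of the network is $(u,\mu)\in\mathbb R^n\times(0,\infty)$. Its output $x$ and internal signals are

$$\begin{aligned}
&x_i=\operatorname{sign}(u_i)\big[|u_i|-\mu/\sqrt k\big]^+,\qquad r=(Ax-b)/\mu,\\
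&D=\sum_j\psi'(r_j),\qquad W=\Big(K+\sum_j\omega(r_j)^2\Big)^{1/2},\\
&\eta=\min\Big\{1,\Big[\frac{D}{\Lambda\sqrt K\,W}-1\Big]^+\Big\}.
\end{aligned} \tag{6}$$

Here $[\cdot]^+=\max\{0,\cdot\}$, and $\Lambda\ge4$ is an absolute constant fixed below. With $\psi$ acting entrywise, the dynamics are

$$\begin{cases}\dot u=\eta\Big(x-u-\dfrac{\mu A^T\psi(r)}{\max\{D,1\}}\Big),&u(0)=0,\\[2mm]\dot\mu=-\eta\mu/2,&\mu(0)=\mu_0.\end{cases} \tag{7}$$

If $\eta>0$, then $D>\Lambda K>1$. For $p>0$ and frozen $\mu$, the bracket in (7) then vanishes only at stationary points of
$$\|x\|_1+\lambda\sum_j\hat\theta(A_jx-b_j,\mu),\qquad\lambda=\frac{\sqrt k\,\mu^{1-p}}{pD}.$$
This is the smoothed Lagrangian of (1). The multiplier is read from the residuals, so $\epsilon$ is not needed. The gate $\eta$ stops the smoothing parameter when the data no longer support a finer scale.

The exponential schedule follows Zhao et al. (2020). The threshold architecture is that of Rozell et al. (2008), and the control of its active set follows an idea of Balavoine, Rozell, and Romberg (2013). Normalizing by the sum of $\psi'$ is borrowed from message passing (Donoho & Montanari, 2016).

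Put $\Phi_s(y)=E\psi'(sg-y)$. The following lemma is proved in the Appendix.

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. Fix $p\in[0,1]$ and $e\in\mathbb R^m$, and let $A$ have i.i.d. standard normal entries. With probability at least $1-(mn)^{-k}$, the following holds for all $\mu>0$ and all $2k$-sparse $v$ with $\|v\|\le3$. Define $D$ and $W$ by (6) with $r=Av-e/\mu$, and put $W_0=(K+\sum_j\omega(e_j/\mu)^2)^{1/2}$. Then*
$$\|A^T\psi(r)-Dv\|_{(k)}\le C_0\sqrt K\,W, \tag{8}$$
$$\Big|D-\sum_j\Phi_{\|v\|}(e_j/\mu)\Big|\le C_0\sqrt K\,W_0,\qquad W\le C_0W_0. \tag{9}$$

We set $\Lambda=4C_0$.

**Theorem 1.** *Let $0\le p\le1$ and let Assumption 1 hold. With probability at least $1-(mn)^{-k}$, for every $k$-sparse $x^0$ and every $\mu_0>\|x^0\|$, the network (7) has a unique global solution, $x(t)$ converges, and*
$$\|x(t)-x^0\|\le3\mu(t)\qquad\text{for all }t\ge0. \tag{10}$$

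**Proof.** Condition on $e$ and work on the event of Lemma 4. The right side of (7) is locally Lipschitz, so there is a unique maximal solution. Put
$$\tilde u=(u-x^0)/\mu,\qquad v=(x-x^0)/\mu,$$
so that $r=Av-e/\mu$. Initially $\|\tilde u\|_{(k)}<1$.

Suppose that $\|\tilde u\|_{(k)}\le1$ at some time. Off the support of $x^0$, fewer than $k$ entries of $u$ exceed $\mu/\sqrt k$ in absolute value. Hence $v$ has fewer than $k$ nonzero entries there, with norm at most $1$. On the support, $|v_i|\le|\tilde u_i|+1/\sqrt k$, so that part of $v$ has norm at most $2$. Thus $v$ is $2k$-sparse and $\|v\|\le3$.

Define $\xi=v-A^T\psi(r)/D$ when $\eta>0$, and $\xi=0$ otherwise. By (8) and the definition of $\eta$,
$$\|\xi\|_{(k)}\le C_0/\Lambda=1/4. \tag{11}$$
Equation (7) becomes $\dot{\tilde u}=\eta(-\tilde u/2+\xi)$. Put $I(t)=\frac12\int_0^t\eta$. As long as $\|\tilde u\|_{(k)}\le1$, variation of constants gives
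$$\|\tilde u(t)\|_{(k)}\le\exp(-I)\,\|\tilde u(0)\|_{(k)}+\tfrac12\big(1-\exp(-I)\big)\le\max\{\|\tilde u(0)\|_{(k)},\tfrac12\}<1.$$
So the value $1$ is never reached, and (10) follows.

Also $\mu_0\exp(-t/2)\le\mu\le\mu_0$, so the solution is global. Finally, $\|\dot u\|_{(k)}\le\frac54\eta\mu=-\frac52\dot\mu$. Hence $u$ and $\mu$ converge, and so does $x$. □

Theorem 1 makes $\mu(t)$ an error certificate for any noise law. We next determine how far it decreases.

**Theorem 2.** *Let $0\le p\le1$ and let Assumptions 1 and 2 hold. There are absolute constants $C_1,C_2$ such that, with probability at least $1-2(mn)^{-k}$, the following holds for every $k$-sparse $x^0$, every $\mu_0>\|x^0\|$ and every $\sigma\ge0$. If*
$$m\,Q_p(s)\ge C_1K\qquad\text{for all }s\in(\sigma,\mu_0], \tag{12}$$
*then*
$$\|x(t)-x^0\|\le3\max\{\sigma,\ \mu_0\exp(-t/2)\}\qquad\text{for all }t\ge0. \tag{13}$$
*For $p=1/2$, condition (12) holds whenever*
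$$m\,q(s)\ge C_2KL\qquad\text{for all }s\in(\sigma,\mu_0]. \tag{14}$$

**Proof.** Let $F(y)=P(|e_1|\le y)$ and $N(y)=\#\{j:|e_j|\le y\}$. Write $|e_j|=F^{-1}(U_j)$ with independent uniform variables $U_j$. Apply Bernstein's inequality to $\#\{j:U_j\le i/m\}$ for $i=0,\dots,m$, and interpolate by monotonicity. With probability at least $1-(mn)^{-k}$, this gives
$$|N(y)-mF(y)|\le C\big(\sqrt{KmF(y)}+K\big)\qquad\text{for all }y\ge0. \tag{15}$$
We work on this event and that of Lemma 4. Fix $\mu>0$ and write $B=B_p(\mu)$ and $a=EV_\mu^{2-p}$.

By (15), $N\le2mF+CK$. The superlevel sets of $\omega^2$ are centered intervals, so integrating over levels gives
$$W_0^2\le C(mB+K). \tag{16}$$

Let $0\le s\le3$. The function $\Phi_s$ is even and vanishes at infinity. By Lemma 1(1) and (2), $|\Phi_s'(y)|\le C(1+y^2)^{(p-3)/2}$. Markov's inequality gives $F(\mu y)\le B(1+y^2)^{1-p}$. Hence
$$\begin{aligned}\Big|\sum_j\Phi_s(e_j/\mu)-mE\Phi_s(e_1/\mu)\Big|&\le\int_0^\infty|\Phi_s'(y)|\,|N(\mu y)-mF(\mu y)|\,dy\\&\le C\big(\sqrt{KmB}+K\big).\end{aligned} \tag{17}$$

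Given $S$, the variable $sg-e_1/\mu$ is centered normal with variance $\tau^2=s^2+S^2/\mu^2$, and $1+\tau^2\le10/V_\mu^2$. Lemma 1(3) gives $E\Phi_s(e_1/\mu)\ge ca$, and also $B\ge a/2$.

The proof of Theorem 1 shows that Lemma 4 applies along the whole trajectory. Combining (9), (16) and (17), we obtain at every time
$$D\ge c\,ma-C\big(\sqrt{KmB}+K\big),\qquad W\le C\sqrt{mB+K}.$$

Suppose that $mQ_p(\mu)\ge C_1K$. Then $ma\ge\sqrt{C_1KmB}$ and $mB\ge mQ_p(\mu)/4\ge C_1K/4$. For $C_1$ large enough, it follows that $D\ge2\Lambda\sqrt K\,W$, that is, $\eta=1$.

Under (12), therefore, $\mu(t)=\mu_0\exp(-t/2)$ as long as $\mu(t)>\sigma$. Since $\mu$ never increases, (13) follows from (10).

Finally, (14) with $C_2\ge1$ implies $q(s)\ge K/m$, so $\log(3/q(s))\le2L$. Lemma 2 then gives (12) if $C_2$ is large enough. □

## 5. Lower bounds and the choice of $p$

Let $\mathcal X_\sigma$ be the set of vectors with $k$ entries equal to $\sigma/\sqrt k$ and the others zero. Let $\mathbb P_1$ be the law of $(A,b)$ when $x^0$ is uniform on $\mathcal X_\sigma$. Let $\mathbb P_0$ have the same two marginals, with $A$ and $b$ independent.

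A statistical query (SQ) algorithm adaptively submits functions $\phi(A_1,b_1)\in[0,1]$. For each one it receives a number within $\max\{1/m,\sqrt{\pi(1-\pi)/m}\}$ of $\pi=E\phi$. This is the VSTAT$(m)$ oracle of Feldman et al. (2017), which models averages over $m$ measurements.

The proof below uses the Hermite expansion of Damian et al. (2024), an overlap computation as in Bandeira et al. (2022), and the counting argument of Feldman et al. The new input is Lemma 3.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\sigma>0$ and $k\le n^{1/3}$, and let $n$ exceed an absolute constant. The procedures below may depend on the noise law.*

*(1) Suppose $mq(\sigma)\le(k\log n)/960$. Let $\Pi(A,b)$ be a polynomial in $A$ of degree at most $(k\log n)/48$, whose coefficients are square integrable functions of $b$. Then*
$$|E_1\Pi-E_0\Pi|^2\le2n^{-1/4}\operatorname{Var}_0\Pi.$$

*(2) Suppose $\beta=E[\sigma^2/S^2]<\infty$ and $mq(\sigma)\le k/(320j)$ for an integer $1\le j\le k/2$. Consider an SQ algorithm with at most $n^{j/3}/(16m\beta)$ queries. For some $x^0\in\mathcal X_\sigma$ and some admissible oracle, its error is at least $\sigma/2$ with probability at least $1/2$.*

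*(3) Suppose $m\sum_{i\ge0}q(2^{-i/2}\sigma)\le(k\log n)/960$. Then every estimator has, for some $x^0\in\mathcal X_\sigma$, error at least $\sigma/2$ with probability at least $1/2$.*

**Proof.** Write $q=q(\sigma)$ and $\kappa=\kappa_\sigma$. For $x\in\mathcal X_\sigma$ and a multi-index $\nu$ with $|\nu|=\ell$,
$$E_x[h_\nu(A_1)\mid b_1]=\sqrt{\ell!/\nu!}\;(x/\sigma)^\nu\,\zeta_\ell(b_1). \tag{18}$$
Multiply these coefficients for $x$ and $x'$, sum over $|\nu|=\ell$, and average over $b_1$. The result is $\lambda_\ell^2\rho^\ell$, where $\rho=J/k$ and $J$ is the size of the intersection of the two supports. For fixed $x$ and uniform $x'$,
$$P(J\ge j)\le\binom kj(k/n)^j\le n^{-j/3}. \tag{19}$$
By greedy selection, $\mathcal X_\sigma$ therefore contains at least $n^{j/3}$ vectors with pairwise $J<j$. If $j\le\lceil k/2\rceil$, their pairwise distances exceed $\sigma$.

(1) Expand $\Pi$ in Hermite polynomials of $A$, and put $d=(k\log n)/48$. The law of $b$ does not depend on $x$. By (18), independence of the rows and Cauchy–Schwarz,
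$$|E_1\Pi-E_0\Pi|^2\le\big(E_{x,x'}[T(\rho)]-1\big)\operatorname{Var}_0\Pi,$$
where $T(\rho)$ is the power series $(1+\kappa(\rho))^m$ truncated at degree $d$.

If $\rho\le1/2$, then (5) gives $T(\rho)\le\exp(80mq\rho)\le n^{J/12}$. If $\rho>1/2$, nonnegativity of the coefficients gives
$$T(\rho)\le2^d(1+\kappa(\rho/2))^m\le n^{k/48}n^{J/24}\le n^{J/12}.$$
Also $T(0)=1$. By (19), $ET-1\le\sum_{j\ge1}n^{-j/4}\le2n^{-1/4}$.

(2) Take $M\ge n^{j/3}$ vectors with pairwise $J<j$. Let $\mathcal L_x$ be the likelihood ratio of one row with respect to $\mathbb P_0$. For fixed $S$ the $\chi^2$ divergence equals $\sigma^2/S^2$, so joint convexity gives $E_0(\mathcal L_x-1)^2\le\beta$. For distinct $x,x'$, (18) and (5) give
$$0\le E_0(\mathcal L_x-1)(\mathcal L_{x'}-1)=\kappa(\rho)\le\frac1{4m}.$$

Let the oracle answer $\pi_0=E_0\phi$ whenever this is admissible, and the exact value otherwise. If $\pi_0$ is inadmissible for $x$, then $\delta=|\pi_x-\pi_0|$ satisfies
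$$\operatorname{Var}_0\phi\le\pi_0(1-\pi_0)\le\pi_x(1-\pi_x)+\delta\le2m\delta^2.$$
Suppose this happens for $N\ge1$ of the vectors. Pair $\phi-\pi_0$ with the sum of the corresponding $\pm(\mathcal L_x-1)$. Cauchy–Schwarz gives $N^2/(2m)\le N\beta+N^2/(4m)$, so $N\le4m\beta$.

Fix the random bits of the algorithm. At least $3M/4$ of the vectors produce the same transcript, and the resulting output is within $\sigma/2$ of at most one of them. The average success probability is at most $1/4+1/M\le1/2$.

(3) Take $M\ge n^{k/6}$ vectors with pairwise distances exceeding $\sigma$, and let $x^0$ be uniform among them. Comparing with $\mathbb P_0$, the mutual information between $x^0$ and $(A,b)$ is at most $mI(z;y)$, with $z,y$ as in Section 3.

Put $\sigma_i=2^{-i/2}\sigma$ and write $\sigma z=\sum_{i\ge0}\xi_i$ with independent $\xi_i\sim N(0,\sigma_i^2/2)$. Let $y_i=e_1+\sum_{l\ge i}\xi_l$. The chain rule gives $I(z;y)\le\sum_iI(\xi_i;y_i)$.

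Each term is at most the corresponding $\chi^2$ information. The squared correlation of $\xi_i$ with $\sum_{l\ge i}\xi_l$ is $1/2$. By Parseval's identity, this $\chi^2$ information is $\kappa_{\sigma_i}(1/2)\le40q(\sigma_i)$.

Thus the total information is at most $(k\log n)/24\le\frac14\log M$. Fano's inequality completes the proof. □

**Remark 2.** To reach accuracy $\sigma$ from the bound $\mu_0$, Theorem 2 needs $O(KL)/\min q$ measurements, with the minimum taken over $[\sigma,\mu_0]$. Apply Theorem 3(1) at the minimizing scale. For $m$ polynomial in $n$, the two bounds differ by a factor $O(L)$, uniformly over all noise laws.

We now compare exponents. Let $S=0$ with probability $\alpha$ and $S=1$ otherwise, and put
$$\gamma(p)=\frac{\max\{2,\,3-2p\}}{2-p}.$$
This function decreases from $3/2$ to $4/3$ on $[0,1/2]$ and increases from $4/3$ to $2$ on $[1/2,1]$.

**Theorem 4.** *Let Assumptions 1 and 2 hold with this noise law and $0<\alpha\le1/2$.*

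*(1) Let $0\le p\le1$ and $m\ge C_pK\alpha^{-\gamma(p)}$, with an extra factor $\log(3/\alpha)$ if $p=1/2$. Then, with probability at least $1-2(mn)^{-k}$, (13) holds with $\sigma=0$.*

*(2) Let $0<p\le1$ with $p\ne1/2$, and let $k/\alpha\le m\le c_pk\alpha^{-\gamma(p)}$. Fix $x^0$ with exactly $k$ nonzero entries, each of absolute value at least $1$. With probability at least $1-C_p/k$, there is no $\epsilon$ for which $x^0$ solves (1).*

*(3) Let $1<p\le2$, and fix $x^0$ with at least two nonzero entries. Almost surely on the event $e\ne0$, there is no $\epsilon$ for which $x^0$ solves (1).*

**Proof.** For $p\le1$, let $\sigma$ denote the critical scale $\alpha^{1/(2-p)}\in[\alpha,1)$.

(1) Put $\nu=\max\{\sigma,\mu/\sqrt{1+\mu^2}\}$. Then $EV_\mu^{2-p}\ge\nu^{2-p}/2$. For $p\ne1/2$, Lemma 1(4) gives $B_p(\mu)\le C_p\nu^{\beta_p}$. Hence
$$Q_p(\mu)\ge c_p\nu^{4-2p-\beta_p}\ge c_p\alpha^{\gamma(p)}\qquad\text{for all }\mu>0.$$
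For $p=1/2$, the same computation gives $Q_p\ge c\alpha^{4/3}/\log(3/\alpha)$. Theorem 2 applies.

For (2) and (3), let $\mathcal E$ be the space of vectors supported on the support of $x^0$ and orthogonal to its sign vector. It suffices to find $h\in\mathcal E$ with
$$\|h\|<\min_{x_i^0\ne0}|x_i^0|,\qquad\|Ah-e\|_p^p<\|e\|_p^p.$$
Indeed, then $\|x^0+h\|_1=\|x^0\|_1$. A slight contraction of $x^0+h$ has both a smaller $l_1$-norm and a smaller residual than $x^0$.

(3) The residual is differentiable at $x^0$. Given $e\ne0$, the projection of its gradient on $\mathcal E$ is a nondegenerate Gaussian vector. It is almost surely nonzero, so such an $h$ exists.

(2) We may assume that $k$ is large. Let $R=1$ if $p>1/2$ and $R=\sigma$ if $p<1/2$, so that $\alpha^{-\gamma(p)}=R^{2p-1}\sigma^{-2}$. Define
$$\tau=\tfrac14\sqrt{k/(mR)}\le\tfrac14,\qquad d_j=\tau\operatorname{sign}(e_j)\mathbf 1_{\{R\le|e_j|\le2R\}}.$$
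The event in this indicator has probability between $cR$ and $R$.

*Construction of $h$.* Let $\xi=d/\|d\|$, or a fixed unit vector if $d=0$. Let $w$ be the projection of $A^T\xi$ on $\mathcal E$, and let $\zeta$ be an independent standard normal variable. By Chebyshev's inequality, with probability at least $1-C/k$,
$$\|d\|^2\le k/8,\qquad|\zeta|\le\sqrt k/3,\qquad\|w\|^2\ge k/2.$$
On this event, choose a unit vector $\hat h\in\mathcal E$, as a measurable function of $(e,w,\zeta)$, with $\langle w,\hat h\rangle=\|d\|+\zeta$. Off the event, use a fixed unit vector of $\mathcal E$.

Given $e$, the matrix $(I-\xi\xi^T)A$ is independent of $(w,\zeta)$. Hence
$$z=(I-\xi\xi^T)A\hat h+\zeta\xi$$
is a standard Gaussian vector independent of $e$. On the event above, $A\hat h=z+d$. With $h=\sigma\hat h$, the change in the residual is then $\sum_jY_j$, where
$$Y_j=|e_j-\sigma z_j-\sigma d_j|^p-|e_j|^p$$
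are i.i.d.

*Mean.* Let $\Psi(y)=E|y-\sigma g|^p$, and let $\varphi_\sigma$ be the density of $\sigma g$. Since $\alpha\sigma^p=\sigma^2$,
$$E[\Psi(e_1)-|e_1|^p]=E|g|^p\Big(\alpha\sigma^p+(1-\alpha)\big((1+\sigma^2)^{p/2}-1\big)\Big)\le2\sigma^2.$$
For $y>0$,
$$\Psi'(y)=\int_0^\infty ps^{p-1}[\varphi_\sigma(s-y)-\varphi_\sigma(s+y)]\,ds,$$
and the integrand is nonnegative. Let $y\in[R/2,2R]$ and keep only $s\in[y,y+\sigma]$. There $\varphi_\sigma(s+y)\le\exp(-1/2)\varphi_\sigma(s-y)$, so $\Psi'(y)\ge c_pR^{p-1}$. Since $\sigma\tau\le R/4$, it follows that
$$EY_1\le2\sigma^2-c_pR^p\sigma\tau\le-c_p'\,\sigma R^{p-1/2}\sqrt{k/m}.$$
The last step uses the upper bound on $m$, with its constant small enough.

*Variance.* We have $\big||y-s|^p-|y|^p\big|\le\min\{|s|^p,|y|^{p-1}|s|\}$. Thus
$$|Y_1|\le(1+|z_1|)\,\sigma\max\{|e_1|,\sigma\}^{p-1}.$$
With the bound on $B_p$ from part (1), this gives
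$$EY_1^2\le C\sigma^{2p}B_p(\sigma)\le C_p\sigma^2R^{2p-1}.$$
Chebyshev's inequality now yields $P(\sum_jY_j\ge0)\le C_p/k$. □

## 6. Examples and implementation

The following examples are analytical. They use $p=1/2$, and the lower bounds assume $k\le n^{1/3}$. In Examples 1 and 2, constants may depend on the noise law, and $m/(KL)$ is assumed large enough.

**Example 1.** Suppose $ES^{-3/2}<\infty$, as for symmetric stable, Student and Laplace noise. Monotone convergence gives $q(\mu)\asymp\min\{\mu^2,1\}$. The network reaches error $O(\sqrt{KL/m})$. By Theorem 3(3), no estimator improves on the order $\sqrt{k\log n/m}$.

**Example 2.** Let $P(S\le s)=s^\nu$ on $[0,1]$, where $0<\nu<3/2$ and $\nu\ne1$. For $\mu\le1$ we have $EV_\mu^{3/2}\asymp\mu^\nu$ and $EV_\mu\asymp\mu^{\min\{\nu,1\}}$. Hence $q(\mu)\asymp\mu^{\nu'}$ with $\nu'=\max\{\nu,2\nu-1\}<2$. Without knowing $\nu$, the network reaches error $O((KL/m)^{1/\nu'})$, which decays faster than $m^{-1/2}$. By Theorem 3(3), this is optimal among all estimators up to logarithmic factors.

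**Example 3.** Take the noise of Theorem 4 with $k\asymp n^{1/4}$ and $\alpha=n^{-2/5}$. The network converges to $x^0$ from $O(n^{47/60}\log^2n)$ measurements. For the signals of Theorem 4(2), problem (1) with any fixed $p\in[1,2]$ fails with high probability at each $m$ between $k/\alpha$ and $n$. Moreover $q(\alpha^{2/3})\le12\alpha^{4/3}$, so Theorem 3(1) matches the exponent $4/3$.

The network (7) uses products with $A$ and $A^T$, threshold units, and two global sums. For $p=1/2$, the functions $\psi$, $\psi'$ and $\omega^2$ need only arithmetic operations and square roots.

There is also a discrete version. While $D\ge2\Lambda\sqrt K\,W$, update
$$u\leftarrow x-\mu A^T\psi(r)/D,\qquad\mu\leftarrow\mu/2.$$
By (11), each step preserves $\|u-x^0\|_{(k)}\le\mu$. Under (12) with $0<\sigma<\mu_0$, the proof of Theorem 2 shows that the iteration does not stop while $\mu>\sigma$. It reaches error $3\sigma$ in $\lceil\log_2(\mu_0/\sigma)\rceil$ steps, each costing $O(mn)$ operations.

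## 7. Conclusions

For Gaussian measurements and scale mixture noise, a smoothing neural network with a nonconvex $l_p$ residual reconstructs sparse signals at an exponential rate, with a running error certificate. With $p=1/2$, it adapts to every such noise law and nearly meets the lower bounds of Theorem 3. Every other fixed exponent in $(0,2]$ makes problem (1) lose a power of the inverse fraction of clean measurements on Bernoulli–Gaussian noise.

The lower bounds assume $k\le n^{1/3}$. Parts (1) and (2) of Theorem 3 concern restricted models of computation and do not exclude all polynomial-time algorithms. Removing the factor $L$ and treating structured sensing matrices are left for future work.

## Appendix

**Proof of Lemma 4.** We use Bernstein's inequality in the following form (Boucheron, Lugosi, & Massart, 2013, Theorem 2.10). If the $X_j$ are independent and $\sum_jE|X_j|^\ell\le\frac12\ell!\,\nu M^{\ell-2}$ for all integers $\ell\ge2$, then
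$$P\Big(\Big|\sum_j(X_j-EX_j)\Big|\ge\sqrt{2\nu t}+Mt\Big)\le2\exp(-t).$$

*Fixed parameters.* Fix $\mu$, $v$, and a $k$-sparse unit vector $w$. Consider the three families
$$X_j=\psi(r_j)A_jw-\psi'(r_j)\langle v,w\rangle,\qquad X_j=\psi'(r_j),\qquad X_j=\omega(r_j)^2.$$
The first has mean zero by Gaussian integration by parts, whatever the value of $e_j$. The second has mean $\Phi_{\|v\|}(e_j/\mu)$. By Lemma 1(2) and Jensen's inequality, the mean of the third lies between $\frac1{20}\omega(e_j/\mu)^2$ and $20\,\omega(e_j/\mu)^2$.

In all three cases $|X_j|\le\omega(r_j)(3+|A_jw|)$. Since $\omega\le1$, for $\ell\ge2$ we get
$$E|X_j|^\ell\le2\omega(e_j/\mu)^2\,E\big[(1+(A_jv)^2)(3+|A_jw|)^\ell\big]\le C^\ell\ell!\,\omega(e_j/\mu)^2.$$
For any absolute constant $C'$ there is therefore an absolute $C$ such that, with probability at least $1-6\exp(-C'K)$, all three families satisfy
$$\Big|\sum_j(X_j-EX_j)\Big|\le C\sqrt K\,W_0. \tag{20}$$

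*Discretization.* Let $\delta=(mn)^{-C''}$, with $C''$ a large absolute constant. The admissible vectors $v$ and $w$ have $\delta$-nets of size $\exp(CK)$.

The parameter $\mu$ has an unbounded range and needs a separate argument. Put
$$\Gamma(s)=(1+s^2)^{-1}+(1-p)(1+s^2)^{p/2-1},\qquad G(s)=\int_0^s\Gamma.$$
The function $G$ is odd, increasing, and bounded by an absolute constant. The derivatives of $\psi$, $\psi'$ and $\omega^2$ are bounded in absolute value by $6\Gamma$. By Lemma 1(2), each of these three functions $f$ satisfies
$$|f(z-s)-f(z-s')|\le12(1+z^2)\,|G(s)-G(s')|. \tag{21}$$

The map $\mu\mapsto\sum_jG(|e_j|/\mu)$ takes values in $[0,Cm]$, and all its summands are nonincreasing. Hence there is a set of at most $Cm/\delta$ values $\mu'$ such that each $\mu>0$ has one with
$$\sum_j|G(e_j/\mu)-G(e_j/\mu')|\le\delta.$$
This set depends only on $e$.

A union bound gives (20) at all points of the product of the three nets. Also $\max_{j,i}|A_{ji}|\le3\sqrt K$, except with probability $2\exp(-7K/2)$. The total failure probability is at most $\exp(-K)=(mn)^{-k}$ if $C'$ is large enough.

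On this event, move $(\mu,v,w)$ to its net point. By (21) and the boundedness of the derivatives, the three sums, their means and $W_0^2$ change by at most $(mn)^C\delta\le1$. Since $W_0^2\ge K\ge1$, (20) holds for all parameters after enlarging $C$.

*Conclusion.* The second family gives the first bound in (9). The third gives $W\le CW_0$, and also
$$W_0^2/20\le W^2+C\sqrt K\,W_0\le W^2+CWW_0,$$
so that $W_0\le CW$. Taking the supremum over $w$ in the first family now gives (8). □
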